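# A Short Proof of the Sampling Lower Bounds for Symmetric Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bar-Yossef, Kumar, and Sivakumar proved two lower bounds on the number of queries needed to approximate a symmetric function, one in terms of Hellinger distance and one in terms of variational distance. Their proof first converts an arbitrary algorithm into one that draws independent samples.

We show that this conversion is unnecessary. Both bounds follow from one induction on the decision tree, whose step is the Cauchy–Schwarz inequality, and one elementary estimate on square roots. The proof is self-contained, needs weaker hypotheses, and loses nothing in the constants. A variant of the induction extends the Hellinger bound from $O(\sqrt n)$ queries to a linear number of queries.

## 1 Introduction

Many statistics of a large data set, such as its mean, its median, and its frequency moments, do not depend on the order of the data. The main theorem of Bar-Yossef, Kumar, and Sivakumar [BKS02, Theorem 4.4] limits how few entries an algorithm can read if it is to approximate such a statistic. Suppose that two inputs have no acceptable answer in common, and that their empirical distributions are at Hellinger distance $h$ and variational distance $d$. Then, in suitable ranges of the parameters, an algorithm with error probability $\delta$ needs $\Omega(h^{-2}\log\frac1\delta)$ queries and $\Omega(d^{-1}\log\frac1\delta)$ queries.

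The original proof has four stages.

1. The algorithm is made oblivious by relabeling its query nodes.
2. Sampling without replacement is simulated by sampling with replacement. Each bound has its own simulation and its own type of decision tree.
3. Approximation is reduced to distinguishing two product distributions.
4. The variational distance between these products is bounded through their Hellinger distance. The second bound also requires distributions on index–value pairs and an optimal alignment of the two inputs.

**Main contributions.** We replace these stages by a direct argument about the given algorithm. Run it on random rearrangements of the two inputs, and let $\alpha$ and $\beta$ be its two error probabilities, conditioned on the answers received so far. Consider the potential

$$\Phi=\sqrt\alpha+\sqrt\beta .$$

It starts below $2\sqrt\delta$, and it is at least $1$ when the algorithm halts. Every query has an answer that multiplies it by at most $1/(1-\tilde h^2)$, where $\tilde h$ is the Hellinger distance between the *unread* parts of the two inputs. Bounding $\tilde h$ in terms of $h$ gives the first part of the theorem, and bounding it in terms of $d$ gives the second.

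Section 2 gives the definitions, and Section 3 contains the whole proof. Section 4, which the main theorem does not need, uses the same potential to remove the $O(\sqrt n)$ restriction from the Hellinger bound. Section 5 describes related work, and Section 6 lists open problems.

## 2 Preliminaries

We work in the setting of [BKS02].

### 2.1 Approximation by Decision Trees

Let $f:A^n\to B$ and $\epsilon\ge0$. Each input $x$ has a set $C_{f,\epsilon}(x)\subseteq B$ of acceptable answers, which contains $f(x)$. We abbreviate it to $C(x)$.

**Definition 2.1 (Symmetry and disjointness)** *The function $f$ is $\epsilon$-symmetric if permuting the entries of an input $x$ never changes $C(x)$. Inputs $x,y$ are $\epsilon$-disjoint if $C(x)\cap C(y)=\emptyset$.*

A deterministic decision tree reads input entries one at a time. Its next action, which is a query or an output, may be any function of the answers so far. A randomized decision tree is a distribution over deterministic ones. It *$(\epsilon,\delta)$-approximates* $f$ if, on every input $x$, its output lies outside $C(x)$ with probability less than $\delta$. The least worst-case number of queries of such a tree is denoted $R^w_{\epsilon,\delta}(f)$. For $\delta>0$ it is at most $n$.

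### 2.2 Distances Between Inputs

For a string $z$ over $A$, let $c_z(a)$ be the number of occurrences of $a$ in $z$. The empirical distribution of $x\in A^n$ is $U_x=c_x/n$. For finitely supported distributions $P,Q$ on $A$, the Hellinger distance $h$ and the variational distance $d$ are given by

$$h^2(P,Q)=\frac12\sum_a\Big(\sqrt{P(a)}-\sqrt{Q(a)}\Big)^2=1-\sum_a\sqrt{P(a)Q(a)},$$

$$d(P,Q)=\frac12\sum_a|P(a)-Q(a)|.$$

**Definition 2.2 (Minimum distances)** *$h_\epsilon(f)$ and $d_\epsilon(f)$ are the least values of $h(U_x,U_y)$ and $d(U_x,U_y)$, respectively, over $\epsilon$-disjoint pairs $x,y$.*

We assume that such a pair exists, as otherwise these quantities are undefined. The minima are attained, because for fixed $n$ the distances take finitely many values. They are positive when $f$ is $\epsilon$-symmetric, because then $U_x=U_y$ implies $C(x)=C(y)\neq\emptyset$.

We will use Bernoulli's inequality, which follows from the convexity of $\theta\mapsto(1-t)^\theta$:

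$$1-\theta t\ \ge\ (1-t)^\theta\qquad(0\le\theta\le1,\ \ 0\le t<1).\tag{1}$$

## 3 Lower Bounds for Symmetric Functions

**Theorem 3.1 (Main theorem)** *Let $f:A^n\to B$ be $\epsilon$-symmetric, and let $0<\delta<\frac12$.*

*(1) If $R^w_{\epsilon,\delta}(f)\le\frac12\sqrt n$ and $h_\epsilon(f)\le\frac12$, then*

$$R^w_{\epsilon,\delta}(f)\ \ge\ \frac1{4h_\epsilon^2(f)}\ln\frac1{8\delta}.$$

*(2) If $R^w_{\epsilon,\delta}(f)\le\frac n2$ and $d_\epsilon(f)\le\frac12$, then*

$$R^w_{\epsilon,\delta}(f)\ \ge\ \frac1{6d_\epsilon(f)}\ln\frac1{4\delta}.$$

This contains Theorem 4.4 of [BKS02]. Both conclusions there are trivial for $\delta\ge\frac18$, so suppose that $\delta<\frac18$. Their first part has the same conclusion as ours, and assumes $\delta>\frac1{2n}$ and $R^w_{\epsilon,\delta}(f)\le\sqrt{2\delta n}$, which is less than $\frac12\sqrt n$. Their second part gives the smaller bound $\frac1{8d_\epsilon(f)}\ln\frac1{8\delta}$, and assumes $\delta>\frac2n$ and $R^w_{\epsilon,\delta}(f)\le\frac n2-\sqrt{n/(2\delta)}$. The assumptions on $h_\epsilon(f)$ and $d_\epsilon(f)$ are the same as ours.

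Fix an $\epsilon$-symmetric function $f$ and $\epsilon$-disjoint inputs $x,y$, and put $k=R^w_{\epsilon,\delta}(f)$. Call a string $s$ *common* if $c_s\le c_x$ and $c_s\le c_y$, so that its entries can be deleted from both inputs. We measure the difference between the two remainders by

$$H(s)=\frac12\sum_a\Big(\sqrt{c_x(a)-c_s(a)}-\sqrt{c_y(a)-c_s(a)}\Big)^2 .$$

Section 3.1 bounds the error probability in terms of $H$, Section 3.2 bounds $H$, and Section 3.3 combines the two.

### 3.1 The Effect of One Query

**Lemma 3.2** *Suppose that $u_0,\dots,u_{k-1}\in[0,1]$ satisfy $H(s)\le(n-j)u_j$ for every common string $s$ of length $j<k$. Then*

$$4\delta\ >\ \prod_{j=0}^{k-1}(1-u_j)^2 .$$

**Proof.** Let $X$ and $Y$ be uniformly random rearrangements of $x$ and $y$. By symmetry, $C(X)=C(x)$ and $C(Y)=C(y)$. Averaging over the coins of an optimal tree gives a deterministic tree $T$, making at most $k$ queries, whose error probabilities on $X$ and on $Y$ sum to less than $2\delta$. We may assume that $T$ reads no position twice.

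Call $s$ a *history* if it can occur as the first $|s|$ answers received by $T$ both on $X$ and on $Y$. Every history is common. For a history $s$, define

$$\alpha(s)=\Pr\big(T(X)\notin C(x)\mid s\big),\qquad\beta(s)=\Pr\big(T(Y)\notin C(y)\mid s\big),$$

and $\Phi(s)=\sqrt{\alpha(s)}+\sqrt{\beta(s)}$. For the empty history,

$$\Phi(\emptyset)^2\le2\big(\alpha(\emptyset)+\beta(\emptyset)\big)<4\delta.\tag{2}$$

It therefore suffices to prove, by downward induction on $j=|s|$, that $\Phi(s)\ge\prod_{i=j}^{k-1}(1-u_i)$.

Suppose that $T$ halts after $s$, as it must when $j=k$. Its output lies outside $C(x)$ or outside $C(y)$, so $\Phi(s)\ge1$.

Otherwise, $s$ determines the positions already read and the next position to be read. Conditioned on $s$, the unread entries of either input are still in uniformly random order. So the next answer has distribution $P=(c_x-c_s)/(n-j)$ on $X$, and $Q=(c_y-c_s)/(n-j)$ on $Y$. Let $a$ range over the values with $P(a)Q(a)>0$, which are those for which $sa$ is a history. By the Cauchy–Schwarz inequality,

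$$\sum_a\sqrt{P(a)Q(a)}\sqrt{\alpha(sa)}\ \le\ \sqrt{\sum_aP(a)\alpha(sa)}\ \sqrt{\sum_aQ(a)}\ \le\ \sqrt{\alpha(s)} .$$

The same holds for $\beta$, with $P$ and $Q$ exchanged. Adding the two inequalities gives

$$\Phi(s)\ \ge\ \sum_a\sqrt{P(a)Q(a)}\;\Phi(sa).\tag{3}$$

The coefficients on the right sum to $1-h^2(P,Q)=1-H(s)/(n-j)\ge1-u_j$, which completes the induction. $\square$

### 3.2 Deleting Common Entries

**Lemma 3.3** *Let $h=h(U_x,U_y)$ and $d=d(U_x,U_y)$. Every common string $s$ of length $j$ satisfies*

$$H(s)\le dn\qquad\text{and}\qquad H(s)\le\tfrac43h^2n+\tfrac32j .$$

**Proof.** For $p\ge q\ge r\ge0$, put $v=\sqrt p-\sqrt q$ and $w=\sqrt{p-r}-\sqrt{q-r}$. Then $w\ge v\ge0$ by concavity of the square root, and

$$w^2+2w\sqrt{q-r}\ =\ p-q\ =\ v^2+2v\sqrt q .$$

Hence $w^2\le p-q$, and also

$$w^2\ \le\ v^2+2v\big(\sqrt q-\sqrt{q-r}\big)\ \le\ v^2+2v\sqrt r\ \le\ \tfrac43v^2+3r .$$

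Apply these two bounds with $\{p,q\}=\{c_x(a),c_y(a)\}$ and $r=c_s(a)$, and sum over $a$. The sums of $w^2$, $p-q$, $v^2$, and $r$ are $2H(s)$, $2dn$, $2h^2n$, and $j$, respectively. $\square$

### 3.3 The Lower Bound

**Proof of Theorem 3.1, part (1).** Choose $x,y$ attaining $h=h_\epsilon(f)$, and set

$$u_j=\tfrac43h^2+\tfrac{2j}n\qquad(0\le j<k).$$

Since $n\ge4k^2\ge16(k-1)$, we have $u_j\le\frac13+\frac18<\frac12$. Thus

$$(n-j)u_j=\tfrac43h^2n+(2-u_j)j\ \ge\ \tfrac43h^2n+\tfrac32j,$$

so by Lemma 3.3 the hypothesis of Lemma 3.2 holds. Inequality (1) with $t=\frac12$ and $\theta=2u_j$ gives $1-u_j\ge4^{-u_j}$. Also $\sum_ju_j\le\frac43h^2k+\frac{k^2}n\le\frac43h^2k+\frac14$. Therefore

$$4\delta\ >\ 16^{-\sum_ju_j}\ \ge\ \tfrac12\cdot16^{-4h^2k/3}\ \ge\ \tfrac12\,e^{-4h^2k},$$

using $16<e^3$. Taking logarithms proves part (1).

**Proof of part (2).** Choose $x,y$ attaining $d=d_\epsilon(f)$, and set

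$$u_j=2d\cdot\frac k{2k-j}\qquad(0\le j<k).$$

Then $u_j<1$. Since $n\ge2k$, we have $u_j\ge\frac{dn}{n-j}$, so by Lemma 3.3 the hypothesis of Lemma 3.2 holds again. Inequality (1) with $\theta=2d$ gives

$$4\delta\ >\ \prod_{j=0}^{k-1}\Big(\frac{k-j}{2k-j}\Big)^{4d}\ =\ \binom{2k}{k}^{-4d}\ \ge\ 4^{-4dk}\ \ge\ e^{-6dk},$$

again using $16<e^3$. Taking logarithms proves part (2). $\square$

## 4 Beyond $\sqrt n$ Queries

In [BKS02], the Hellinger bound stops at $O(\sqrt n)$ queries because independent samples begin to collide there. Our induction uses no independent samples. If we average over the next answer in (3), instead of bounding $H$ in the worst case, the restriction disappears at the price of a constant factor.

**Theorem 4.1** *If $f:A^n\to B$ is $\epsilon$-symmetric, $0<\delta<\frac12$, and $h_\epsilon(f)\le\frac12$, then*

$$R^w_{\epsilon,\delta}(f)\ \ge\ \min\Big\{\frac n{60},\ \frac1{9h_\epsilon^2(f)}\ln\frac1{4\delta}\Big\}.$$

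**Proof.** Choose $x,y$ attaining $h=h_\epsilon(f)$, assume that $k=R^w_{\epsilon,\delta}(f)\le n/60$, and define $T$ and $\Phi$ as in the proof of Lemma 3.2.

We first bound the growth of $H$. For a history $s$ of length $j$, put

$$p=c_x-c_s,\qquad q=c_y-c_s,\qquad g_a=\sqrt{p(a)q(a)},\qquad Z=\sum_ag_a=n-j-H(s).$$

When $g_a>0$, put $g'_a=\sqrt{(p(a)-1)(q(a)-1)}$. Then $\Delta_a=H(sa)-H(s)$ equals $g_a-1-g'_a$, and so

$$\Delta_a\,(g_a-1+g'_a)=\Big(\sqrt{p(a)}-\sqrt{q(a)}\Big)^2 .$$

If $p(a)=q(a)$, then $\Delta_a=0$. Otherwise $g_a\ge\sqrt2$, so $g_a\le\frac72(g_a-1)$. Summing over the $a$ with $g_a>0$, we obtain

$$\sum_ag_a\Delta_a\le7H(s).\tag{4}$$

Let $L_j=n-15k+14j$, so that $0<L_j\le n-j$ for $0\le j\le k$. Let $\psi_0=1$, and let $\psi_r(t)=\max\{1-2t,0\}^r$ for $r\ge1$. Each $\psi_r$ is convex and nonincreasing. We prove by downward induction that every history $s$ of length $j$ satisfies

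$$\Phi(s)\ \ge\ \psi_{k-j}\big(H(s)/L_j\big).$$

If $T$ halts after $s$, this holds because $\Phi(s)\ge1$. Otherwise $j<k$, and we may assume that $H(s)<L_j/2$, so that $Z>L_j/2$. Choose $a$ at random with probability $g_a/Z$. By (4),

$$E\big(H(sa)\big)\ \le\ H(s)\Big(1+\frac{14}{L_j}\Big)\ =\ H(s)\,\frac{L_{j+1}}{L_j}.$$

Now (3), the induction hypothesis, and Jensen's inequality give

$$\Phi(s)\ \ge\ \frac Z{n-j}\,E\big(\Phi(sa)\big)\ \ge\ \Big(1-\frac{H(s)}{n-j}\Big)\,\psi_{k-j-1}\Big(\frac{H(s)}{L_j}\Big)\ \ge\ \psi_{k-j}\Big(\frac{H(s)}{L_j}\Big).$$

Finally, $H(\emptyset)=h^2n$ and $L_0\ge\frac34n$. By (2), and by (1) with $t=\frac23$ and $\theta=4h^2$,

$$4\delta\ >\ \big(1-\tfrac83h^2\big)^{2k}\ \ge\ 3^{-8h^2k}\ \ge\ e^{-9h^2k}.\qquad\square$$

## 5 Related Work

The model, the two minimum distances, and the original form of Theorem 3.1 are due to Bar-Yossef, Kumar, and Sivakumar [BKS02]. Their proof also exploits symmetry through a random permutation of the input, and we keep that idea. The special case of the mean was treated earlier by Canetti, Even, and Goldreich [CEG95].

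The framework is developed further in Bar-Yossef's thesis [Bar02] and in [Bar03]. The latter uses the Jensen–Shannon divergence to handle many mutually disjoint inputs. For Boolean inputs, Podder, Yao, and Ye [PYY23] bound the advantage attainable with a given number of queries, using a comparison of the hypergeometric and binomial distributions. We know of no earlier proof of the general theorem that avoids the reduction to independent samples, and of no earlier statement of Theorem 4.1 for general $A$.

The ingredients of Lemma 3.2 are classical. Fixing the coins is the easy direction of Yao's principle [Yao77]. Bounding the errors of a test through the affinity $\sum_a\sqrt{P(a)Q(a)}$ is standard in statistics [LY90]. Accumulating the affinity one conditional step at a time is familiar from the theory of Hellinger processes [JS87] and from adaptive channel discrimination [Hay09, NW25]. Inequality (3) is a form of this chain rule, written directly for the error probabilities. Hellinger distance is also applied to adaptive decision trees by Ben-David and Blais [BB20].

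Our contribution is to run this induction on the unread parts of the two inputs, and to control their distance by Lemma 3.3 and inequality (4). These estimates make the simulations of [BKS02] unnecessary.

## 6 Discussion and Open Problems

Theorem 4.1 needs some cap of order $n$, because $n$ queries always suffice, but we have not optimized its constants. It would be interesting to find the best constant in the Hellinger bound as a function of $k/n$. Since $h^2\le d$, a sharp enough bound valid up to $k=n/2$ would give both parts of the theorem of [BKS02] as a single statement.

Our induction uses a fixed bound on the depth of the tree. A method for expected query complexity, based on the Kullback–Leibler divergence, appears in [Bar03]. We leave open whether the potential $\Phi$ gives an equally short treatment of that setting.
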